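# Optimal Reuse of Filtered Signals for Spectral Clustering of Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral clustering replaces eigenvectors by filtered random signals. On an evolving graph, it saves work by reusing signals from earlier snapshots. We determine the worst-case bias that this reuse causes, and we show how to cancel it. Suppose that at each of $\tau$ steps the spectral subspace moves by at most $\kappa$ times the optimal clustering cost. Then $O((1+\kappa\tau)\varepsilon^{-2}\log k)$ filterings in total suffice to track a $(1+\varepsilon)$-approximate partition into $k$ clusters. For $\sqrt{\log k/k}\le\varepsilon\le1/200$, we prove a matching lower bound for all adaptive algorithms that access the graphs through finite-precision filtering.

## 1. Introduction

Spectral clustering (SC) partitions a graph by running $k$-means on its first $k$ Laplacian eigenvectors. These vectors are expensive to compute, so compressive spectral clustering (CSC) uses $d$ low-pass filtered random signals instead (Tremblay et al., 2016).

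When the graph evolves, even this cost has to be paid repeatedly. Martin, Loukas and Vandergheynst (2017) proposed to take a fraction $p$ of the signals from the previous graph. Write $C_t(P)$ for the spectral cost of an assignment $P$ at time $t$, $C_t^*$ for its minimum, and $\rho$ for the distance between consecutive spectral projectors. Their Theorem 4.1 states that the resulting assignment $P_\Theta$ satisfies
$$
C_t(P_\Theta)\le C_t^*+2\sqrt{k/d}\,(\sqrt k+c)+(1+\delta')p\rho , \tag{1}
$$
except with probability $\mathrm e^{-c^2/2}+n^2\exp(-dp(\delta'^2/4-\delta'^3/6))$, where $0<\delta'\le1$. The last term of (1) does not decrease with $d$.

For a single graph, much better guarantees are now available. Improving on Cohen et al. (2015), Makarychev et al. (2019) showed that $O(\varepsilon^{-2}\log(k/\varepsilon))$ random dimensions preserve all $k$-means costs; see also Becchetti et al. (2019). Macgregor (2023) applied this result to spectral clustering. If the relative drift per step is $\kappa$, one can recluster whenever the accumulated drift reaches $\varepsilon$. Over $\tau$ steps this takes
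$$
O\big((1+\tau\min\{1,\kappa/\varepsilon\})\,\varepsilon^{-2}\log(k/\varepsilon)\big) \tag{2}
$$
filterings. This is the best bound we know to follow from earlier work, unless $\varepsilon$ is so small that it is cheaper to recover the subspace from $k$ signals (Paratte & Martin, 2016). Laenen and Sun (2024) study a different dynamic problem, with edge insertions and an assumed cluster structure.

Our starting point is dynamic trace estimation, where the same random vector is applied to two consecutive matrices to cancel the bias of an old estimate. The idea is due to Dharangutte and Musco (2021); see Woodruff et al. (2022) and Gokhale et al. (2026) for further developments. For clustering, one must track the costs of exponentially many assignments at once, using an estimate that need not be positive semidefinite.

We make three contributions. Throughout, $\eta=\sqrt{2\log(k/\delta)/d}$, where $\delta$ is the failure probability, and $K$ denotes absolute constants whose value may change from line to line.

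*1. In Section 3 we bound the effect of random kernel errors on clustering costs.* One bound allows indefinite kernels. The other becomes stronger near a reference assignment.

*2. In Section 4 we sharpen (1) and then remove its bias term.* For the original algorithm we prove
$$
C_t(P_\Theta)\le C_t^*+K\eta\,(C_t^*+\rho)+\sqrt2\,p\rho ,
$$
with no dependence on $n$. We then give a corrected algorithm that uses twice as many filterings per step. For every $p=1-1/w$ with $w$ a positive integer, it achieves
$$
C_t(P_t)^2\le (C_t^*)^2+K\eta\Big((C_t^*)^2+\frac{p\rho^2}{(1-p)^2}\Big).
$$
The whole error now vanishes as $d$ grows, and (2) improves to $O((1+\kappa\tau)\varepsilon^{-2}\log k)$. For $\kappa\le\varepsilon$ and long sequences, this saves a factor of order at least $1/\varepsilon$.

*3. In Section 5 we prove matching lower bounds.* The constant $\sqrt2$ is optimal for the original algorithm. Our number of filterings is optimal up to a constant among all adaptive algorithms, in the model and range stated in the abstract.

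## 2. Background

### 2.1. Spectral clustering (SC)

Let $\mathcal G_1,\dots,\mathcal G_\tau$ be weighted graphs on the same $n$ nodes, fixed independently of the algorithm's randomness, and let $k\ge2$. The columns of $\Phi_t\in\mathbb R^{n\times k}$ are the first $k$ orthonormal eigenvectors of the Laplacian $L_t$. The ideal low-pass filter is $H_t=\Phi_t\Phi_t^\top$.

We encode a partition into $k$ nonempty clusters by the matrix $P$ with $P_{xy}=1/|S|$ if $x,y$ lie in the same cluster $S$, and $P_{xy}=0$ otherwise. Let $\mathcal P$ be the set of these *assignments*. Each is a doubly stochastic orthogonal projector of rank $k$. With $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, every symmetric $A$ satisfies
$$
\langle I-P,A\rangle=\tfrac12\sum_{x,y}P_{xy}(e_x-e_y)^\top A(e_x-e_y). \tag{3}
$$
The cost of $P$ is $C_t(P)=\|(I-P)\Phi_t\|_F$, and the SC cost is $C_t^*=\min_{P\in\mathcal P}C_t(P)$. Since $P$ and $H_t$ are projectors of equal rank,
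$$
C_t(P)^2=\langle I-P,H_t\rangle=\tfrac12\|P-H_t\|_F^2. \tag{4}
$$
In particular, $|C_t(P)-C_s(P)|\le\|H_t-H_s\|_F$.

### 2.2. Compressive spectral clustering (CSC)

A *filtering* is one product $H_tu$. Static CSC runs $k$-means on the rows of $H_tR$, where $R\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries. Martin et al. split $R$ into blocks $R',R''$ of $pd$ and $(1-p)d$ columns, and set
$$
\Theta=(H_{t-1}R'\;\;H_tR''),\qquad P_\Theta\in\arg\min_{P\in\mathcal P}\|(I-P)\Theta\|_F.
$$
We call this *plain reuse*. As in their analysis, nodes are not subsampled, and filtering and minimization are exact unless stated otherwise.

### 2.3. Probabilistic tools

Fix $\delta\in(0,1/2]$ and put $r=2\log(k/\delta)$. Then $r>2$, $k^{2/r}\le\mathrm e$ and $\eta=\sqrt{r/d}$. For a random variable $\xi$, write $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Markov's inequality gives
$$
\Pr(|\xi|>\mathrm e\|\xi\|_r)\le \mathrm e^{-r}\le\delta/8. \tag{5}
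$$

**Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1, in moment form). For a standard Gaussian vector $g$, the variable $\langle u,g\rangle\langle v,g\rangle-\langle u,v\rangle$ has subexponential norm at most $K\|u\|\|v\|$. Independent centered variables $\xi_i$ with subexponential norms at most $a_i$ satisfy
$$
\Big\|\sum_i\xi_i\Big\|_r\le K\big(\sqrt r\,\|a\|_2+r\|a\|_\infty\big). \tag{6}
$$

**Matrix deviation inequality** (Liaw et al., 2017, Theorem 1.4). Let $W$ be an $n\times m$ standard Gaussian matrix and $\mathcal T$ a subset of the unit ball of $\mathbb R^n$. With probability at least $1-\mathrm e^{-r}$,
$$
\sup_{v\in\mathcal T}\big|\|W^\top v\|-\sqrt m\|v\|\big|\le K\Big(\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt r\Big). \tag{7}
$$

## 3. The approximation quality of random kernels

We first fix the time and ask how a random error $N$ in a kernel affects the costs of all assignments.

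**Theorem 3.1.** *Let $A$ be a fixed positive semidefinite matrix, and write $|u|=\sqrt{u^\top Au}$. Let $N$ be a random symmetric matrix such that*
$$
\|u^\top Nv\|_r\le\gamma|u||v|\qquad\text{for all }u,v\in\mathbb R^n. \tag{8}
$$
*With probability at least $1-\delta/2$, every $P\in\mathcal P$ satisfies*
$$
|\langle I-P,N\rangle|\le K\gamma\langle I-P,A\rangle .
$$

A union bound over the pairs in (3) would need moments of order $\log n$, whereas order $\log(k/\delta)$ suffices here. Unlike in the setting of Makarychev et al. (2019), $A+N$ need not be the Gram matrix of an embedding. This is what will allow us to subtract one sketch from another.

The second statement concerns the difference between the costs of two assignments.

**Theorem 3.2.** *Fix an orthogonal projector $H$ and $Q\in\mathcal P$, and let $F=\langle I-Q,H\rangle$. Suppose $m,r\le d$. Let $N=\frac1dH(WW^\top-mI)H$, where $W$ is an $n\times m$ standard Gaussian matrix. With probability at least $1-\delta/2$, every $P\in\mathcal P$ satisfies*
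$$
|\langle P-Q,N\rangle|\le K\big(\eta D^2+\eta D\sqrt F+\eta^2F\big),\qquad D=\|P-Q\|_F/\sqrt2 .
$$

### 3.1. Centers and residuals

Following Cohen et al. (2015), we split each point into a reference center and a residual. In the setting of Theorem 3.1, fix $Q\in\mathcal P$ and define
$$
c_{xy}=Q(e_x-e_y),\qquad z_x=(I-Q)e_x,\qquad \ell_x=|z_x|,\qquad F=\sum_x\ell_x^2=\langle I-Q,A\rangle,
$$
$$
G(P)=\sum_{x,y}P_{xy}|c_{xy}|^2,\qquad Z(P)=\sum_{x,y}P_{xy}\,z_x^\top Nz_y .
$$
By (8), $|u|=0$ implies $Nu=0$ almost surely, so we may read $0/0$ as $0$.

**Lemma 3.3.** *Under (8), with probability at least $1-\delta/4$, every $P\in\mathcal P$ satisfies*
$$
|\langle Q-P,N\rangle|\le K\gamma\big(G(P)+\sqrt{G(P)F}\big)+|Z(P)|.
$$

*Proof.* Substitute $e_x-e_y=c_{xy}+z_x-z_y$ in (3). Using $c_{yx}=-c_{xy}$ and $\sum_xz_x^\top Nz_x=\langle I-Q,N\rangle$, we obtain
$$
\langle Q-P,N\rangle=\tfrac12\sum_{x,y}P_{xy}c_{xy}^\top Nc_{xy}+2\sum_{x,y}P_{xy}c_{xy}^\top Nz_x-Z(P).
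$$
The vectors $c_{xy}$ take at most $k^2$ values. With maxima over these values, set
$$
\xi_1=\max_c\frac{|c^\top Nc|}{|c|^2},\qquad \xi_2=\Big(\sum_x\max_c\frac{(c^\top Nz_x)^2}{|c|^2}\Big)^{1/2}.
$$
In absolute value, the first term of the expansion is at most $\xi_1G(P)/2$. By Cauchy–Schwarz, the second is at most $2\xi_2\sqrt{G(P)}$.

Bounding a maximum of $r$-th powers by their sum gives $\|\xi_1\|_r\le k^{2/r}\gamma\le\mathrm e\gamma$. The same bound and the triangle inequality in $L^{r/2}$ give $\|\xi_2\|_r\le\mathrm e\gamma\sqrt F$. Neither variable depends on $P$, so two applications of (5) finish the proof. ∎

### 3.2. Bounding the residual term

*Proof of Theorem 3.1.* Choose $Q$ to minimize $\langle I-Q,A\rangle$, so that $F\le\langle I-P,A\rangle$ for all $P$. By (3) and the triangle inequality,
$$
\sqrt{G(P)}\le\sqrt{2\langle I-P,A\rangle}+2\sqrt F\le4\sqrt{\langle I-P,A\rangle}.
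$$
Moreover, $\|\langle I-Q,N\rangle\|_r\le\sum_x\|z_x^\top Nz_x\|_r\le\gamma F$.

Let $\xi_{xy}=|z_x^\top Nz_y|/(\ell_x\ell_y)$. Hölder's inequality with exponents $r/(r-2)$, $r$, $r$ gives
$$
|Z(P)|\le\Big(\sum_{x,y}P_{xy}\ell_x\ell_y\Big)^{1-2/r}\Big(\sum_{x,y}P_{xy}^2\Big)^{1/r}\Big(\sum_{x,y}\ell_x^2\ell_y^2\xi_{xy}^r\Big)^{1/r}.
$$
The first sum is $\ell^\top P\ell\le F$, and the second equals $k$. The third does not depend on $P$ and has mean at most $F^2\gamma^r$. Hence
$$
\big\|\max_P|Z(P)|\big\|_r\le k^{1/r}\gamma F\le \mathrm e\gamma F.
$$
Apply (5) to this maximum and to $\langle I-Q,N\rangle$. The claim follows from Lemma 3.3 and the identity $\langle I-P,N\rangle=\langle I-Q,N\rangle+\langle Q-P,N\rangle$. ∎

*Proof of Theorem 3.2.* By (6), condition (8) holds with $A=H$ and $\gamma=K\eta$. Note that $D^2=\langle I-P,Q\rangle=\langle I-Q,P\rangle$. Since $H\preceq I$, identity (3) gives $G(P)\le2D^2$. By Lemma 3.3, it remains to bound $Z(P)$. This term vanishes if $F=0$, so assume $F>0$.

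For every nonempty set $S$ of nodes, put
$$
v_S=|S|^{-1/2}\sum_{x\in S}Hz_x,\qquad \omega_S^2=\frac Fk+\sum_{x\in S}\ell_x^2 .
$$
By Cauchy–Schwarz, $\|v_S\|\le\omega_S$. For a standard Gaussian vector $g$, write $\langle g,Hz_x\rangle=\ell_x\xi_x$ with each $\xi_x$ standard normal. Cauchy–Schwarz also gives $\langle g,v_S\rangle^2\le\sum_{x\in S}\ell_x^2\xi_x^2$. Therefore
$$
\max_S\frac{\langle g,v_S\rangle^2}{\omega_S^2}\le2\log k+\frac kF\sum_x\ell_x^2(\xi_x^2-2\log k)_+ .
$$
Since $\Pr(\xi_x^2>u)\le\mathrm e^{-u/2}$, the right side has mean at most $2\log k+2\le2r$. Apply (7) to the vectors $v_S/\omega_S$. With probability at least $1-\delta/8$,
$$
\big|\|W^\top v_S\|-\sqrt m\|v_S\|\big|\le K\sqrt r\,\omega_S\qquad\text{for all }S.
$$
Now let $S$ range over the clusters of $P$. Then $\sum_S\omega_S^2=2F$ and $\sum_S\|v_S\|^2=\|H(I-Q)P\|_F^2\le D^2$. Thus
$$
\begin{aligned}
|Z(P)|&=\frac1d\Big|\sum_S\big(\|W^\top v_S\|^2-m\|v_S\|^2\big)\Big|\\
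&\le\frac Kd\sum_S\big(\sqrt{mr}\,\|v_S\|\omega_S+r\omega_S^2\big)\le K\big(\eta D\sqrt F+\eta^2F\big).\qquad∎
\end{aligned}
$$

## 4. Compressive clustering of dynamic graphs

We now let the graph evolve. Write $\Delta_t=H_t-H_{t-1}$, with the convention $H_s=H_1$ for $s<1$.

**Definition 4.1.** Following Martin et al., $\mathcal G_{t-1}$ and $\mathcal G_t$ are *$(\rho,k)$-spectrally similar* if $\|\Delta_t\|_F\le\rho$. We call the sequence *$\kappa$-slow* if $\|\Delta_t\|_F\le\kappa C_t^*$ for all $t$.

Their edge-wise notion of similarity is covered too. By Davis and Kahan (1970),
$$
\|\Delta_t\|_F\le\frac{\sqrt2\,\|L_t-L_{t-1}\|_F}{\lambda_{k+1}(L_{t-1})-\lambda_k(L_t)}
$$
whenever the denominator is positive.

### 4.1. Algorithm

The algorithm keeps $w$ batches of $b$ signals and replaces the oldest batch at each step. Thus $d=wb$, and the reused fraction is $p=1-1/w$. Each batch is filtered on two consecutive graphs. The measured change is then amplified to compensate for the older batches, which did not see it.

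> **Algorithm 1: Corrected CSC**
>
> All batches $R_s\in\mathbb R^{n\times b}$ have independent $\mathcal N(0,1/d)$ entries. For $t=1,\dots,\tau$:
>
> 1. For each $s\in\{t-w+1,\dots,t\}$ not yet processed, compute $U_s=H_sR_s$ and $V_s=U_s-H_{s-1}R_s$.
> 2. Writing $s=t-w+i$, concatenate the blocks
> $$\Omega_t=\big(U_s+(i-1)V_s\big)_{i=1}^w,\qquad \Gamma_t=\big(\sqrt{i(i-1)}\,V_s\big)_{i=1}^w .$$
> 3. Output a minimizer $P_t\in\mathcal P$ of
> $$f_t(P)=\|(I-P)\Omega_t\|_F^2-\|(I-P)\Gamma_t\|_F^2 .$$

Equivalently, $f_t(P)=\langle I-P,\widehat H_t\rangle$, where $\widehat H_t=\Omega_t\Omega_t^\top-\Gamma_t\Gamma_t^\top$. Step 3 is a kernel $k$-means problem: the usual diagonal shift (Dhillon et al., 2007) makes $\widehat H_t$ positive semidefinite without changing the minimizers. We also analyze the simpler option of running ordinary $k$-means on the rows of $\Omega_t$.

**Complexity analysis.** The first time step takes $d$ filterings, and every later one takes $2b=2(1-p)d$. The algorithm stores $O(nd)$ numbers. Since $H_{s-1}R_s$ can be computed one step early, only the current graph is ever needed.

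### 4.2. Analysis of dynamic CSC

We measure the drift within the window by
$$
\sigma_t^2=w\sum_{s=t-w+2}^t\|\Delta_s\|_F^2 .
$$
If consecutive graphs are $(\rho,k)$-spectrally similar, then $\sigma_t^2\le w(w-1)\rho^2=p\rho^2/(1-p)^2$. Our main theorem follows.

**Theorem 4.2.** *There is an absolute constant $K_0$ with the following property. Suppose $b\ge r$ and $d\ge K_0r$. For each $t$, with probability at least $1-\delta$,*
$$
|f_t(P)-C_t(P)^2|\le K\eta\big(C_t(P)^2+\sigma_t^2\big)\qquad\text{for all }P\in\mathcal P, \tag{9}
$$
*and the following two statements hold.*

*(a) The output of Algorithm 1 satisfies*
$$
C_t(P_t)^2\le(1+K\eta)(C_t^*)^2+K\eta\,\sigma_t^2 .
$$

*(b) If $P$ minimizes $\|(I-P)\Omega_t\|_F^2$ up to a factor $\alpha\ge1$, then*
$$
C_t(P)^2\le\alpha\big[(1+K\eta)(C_t^*)^2+K\sigma_t^2\big].
$$

*Proof.* We first show that $\widehat H_t$ is unbiased. The contribution of batch $s=t-w+i$ to $\widehat H_t$ is
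$$
\begin{aligned}
&(U_s+(i-1)V_s)(U_s+(i-1)V_s)^\top-i(i-1)V_sV_s^\top\\
&\qquad=iU_sU_s^\top-(i-1)(U_s-V_s)(U_s-V_s)^\top\\
&\qquad=U_sU_s^\top+(i-1)\big(V_sU_s^\top+(U_s-V_s)V_s^\top\big).
\end{aligned}\tag{10}
$$
We have $U_s-V_s=H_{s-1}R_s$ and $\mathbb ER_sR_s^\top=I/w$. The middle line of (10) therefore gives the telescoping sum
$$
\mathbb E\widehat H_t=\frac1w\sum_{i=1}^w\big(iH_{t-w+i}-(i-1)H_{t-w+i-1}\big)=H_t .
$$

Next, we verify (8) for
$$
N=\widehat H_t-H_t,\qquad A=H_t+w\sum_{s=t-w+2}^t\Delta_s^2 .
$$
By homogeneity, assume $|u|,|v|\le1$. For $t-w+1\le s\le t$, Cauchy–Schwarz gives
$$
\|H_su\|\le\|H_tu\|+\sum_{j=t-w+2}^t\|\Delta_ju\|\le\sqrt2,
$$
and likewise for $v$.

The variable $u^\top Nv$ is a sum of independent centered terms, one for each column of each batch. By the last line of (10), a column of batch $s=t-w+i$ contributes a term of subexponential norm at most $K\nu_i/d$, where
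$$
\nu_i=1+(i-1)\big(\|\Delta_su\|+\|\Delta_sv\|\big).
$$
The definition of $A$ gives $\sum_{s=t-w+2}^t\|\Delta_su\|^2\le1/w$, and the same holds for $v$. Hence $\sum_i\nu_i^2\le9w$, and so $\max_i\nu_i\le3\sqrt w$. By (6) and $b\ge r$,
$$
\|u^\top Nv\|_r\le\frac Kd\big(\sqrt{rbw}+r\sqrt w\big)=K\eta\big(1+\sqrt{r/b}\big)\le2K\eta .
$$
Since $\langle I-P,A\rangle\le C_t(P)^2+\sigma_t^2$, Theorem 3.1 proves (9) with probability at least $1-\delta/2$.

We also need a bound on $\Gamma_t$. For a fixed vector $a$, inequality (6) and $b\ge r$ show that $\|R_s^\top a\|^2$ has $L^r$ norm at most $K\|a\|^2/w$. Sum this over the rows of each $\Delta_s$, with weights $i(i-1)\le w^2$; the weight is zero for $i=1$. Then (5) gives $\|\Gamma_t\|_F^2\le K\sigma_t^2$ with probability at least $1-\delta/8$.

Finally, choose $K_0$ so that the factor $K\eta$ in (9) is at most $1/2$, and let $Q$ attain $C_t^*$. Part (a) follows by applying (9) to both sides of $f_t(P_t)\le f_t(Q)$. Part (b) follows in the same way from
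$$
f_t(P)\le\|(I-P)\Omega_t\|_F^2\le\alpha\|(I-Q)\Omega_t\|_F^2\le\alpha\big(f_t(Q)+\|\Gamma_t\|_F^2\big).\qquad∎
$$

By part (a), a signal remains useful until the accumulated drift is comparable to $C_t^*$, however small the target error is. This gives the improvement over (2).

**Corollary 4.3.** *Let $\kappa,\varepsilon\in(0,1]$ be given. On every $\kappa$-slow sequence, a total of*
$$
O\big((1+\kappa\tau)\,\varepsilon^{-2}\log(k/\delta)\big)
$$
*filterings suffices to output assignments online such that, for each $t$, $C_t(P_t)\le(1+\varepsilon)C_t^*$ with probability at least $1-\delta$. With ordinary $k$-means on $\Omega_t$, the same holds with $\kappa$ replaced by $\min\{1,\kappa/\sqrt\varepsilon\}$ in the count.*

*Proof.* It suffices to obtain the factor $1+K\varepsilon$ for $\varepsilon$ below a small absolute constant. By (4), $C_{s-1}^*\le(1+\kappa)C_s^*$. Therefore
$$
\|\Delta_{t-j}\|_F\le\kappa(1+\kappa)^jC_t^*\le\mathrm e\kappa C_t^*\qquad(0\le j\le1/\kappa). \tag{11}
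$$

Suppose first that $\kappa\ge\varepsilon$. Take $w=\lfloor1/\kappa\rfloor$ and $b=\lceil r/(w\varepsilon^2)\rceil$. Then $b\ge r$, $\eta\le\varepsilon$ and $\sigma_t\le\mathrm eC_t^*$, so Theorem 4.2(a) gives the accuracy. The number of filterings is at most $d+2b\tau=O((1+\tau/w)r/\varepsilon^2)$, as required.

For ordinary $k$-means, take $w=\max\{1,\lfloor\sqrt\varepsilon/\kappa\rfloor\}$ and define $b$ by the same formula. Then $\sigma_t^2\le\mathrm e^2\varepsilon(C_t^*)^2$, because $\sigma_t=0$ when $w=1$ and (11) applies otherwise. Now use part (b).

If $\kappa<\varepsilon$, let $h=\lfloor\varepsilon/\kappa\rfloor$. By (11), $\|H_t-H_{t-j}\|_F\le\mathrm e\varepsilon C_t^*$ for $j\le h$. The subsequence at times $1,1+h,1+2h,\dots$ is thus $\mathrm e\varepsilon$-slow, and its length is at most $1+2\kappa\tau/\varepsilon$. Applying the first case to it gives the stated counts. At the remaining times, repeat the latest assignment. By (4), this loses a further factor of at most $1+K\varepsilon$. ∎

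We now return to plain reuse, where the bias remains but can be identified exactly.

**Theorem 4.4.** *Let $\mathcal G_{t-1}$ and $\mathcal G_t$ be $(\rho,k)$-spectrally similar, and let $d\ge K_0r$ for a large enough absolute constant $K_0$. With probability at least $1-\delta$,*
$$
C_t(P_\Theta)\le C_t^*+\sqrt2\,p\rho+K\eta\,(C_t^*+\rho).
$$

*Proof.* Write $P=P_\Theta$, $x=C_t(P)$ and $C=C_t^*$. Let $Q$ attain $C$, and put $D=\|P-Q\|_F/\sqrt2$. By (4), $D\le x+C$ and $C_{t-1}(Q)\le C+\rho$. Decompose
$$
\Theta\Theta^\top=H_t-p\Delta_t+N'+N'',
$$
where $N'$ and $N''$ are the centered contributions of the two blocks. Theorem 3.2 applies to each of them with $\sqrt F\le C+\rho$. The optimality of $P$ gives $\langle P-Q,\Theta\Theta^\top\rangle\ge0$. Hence, with probability at least $1-\delta$,
$$
x^2-C^2=\langle Q-P,H_t\rangle\le\sqrt2\,p\rho D+K\big(\eta D^2+\eta D(C+\rho)+\eta^2(C+\rho)^2\big).
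$$
If $x+C\le\eta(C+\rho)$, the claim is immediate. Otherwise, dividing by $x+C$ gives
$$
x-C\le\sqrt2\,p\rho+K\eta\,(x+C+\rho).
$$
For $K_0$ large enough we have $K\eta\le1/2$, and so $x\le4(C+\rho)$. Substituting this on the right proves the claim. ∎

We always have $C_t(P)\le\sqrt k$ and $\|\Delta_t\|_F\le\sqrt{2k}$. So the sampling term is at most $K\sqrt{k\log(k/\delta)/d}$, compared with at least $2k/\sqrt d$ in (1).

The bias term also corrects (1). The argument of Martin et al. bounds a *squared* feature error by $(1+\delta')p\rho^2$, and therefore yields the term $2\sqrt{(1+\delta')p}\,\rho$. Theorem 4.4 establishes the linear dependence on $p$ that they stated. Theorem 5.2 below shows that (1) itself fails when $1+\delta'<\sqrt2$.

### 4.3. Practical aspects

Polynomial filters and floating-point arithmetic are inexact. Say that a filtering has *tolerance* $\theta\le1$ if it returns $H_tu$ with an arbitrary error of norm at most $\theta\|u\|$.

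The blocks of $\Omega_t$ and $\Gamma_t$ have norm at most $2w\|R_s\|_F$, and such errors change them by at most $2w\theta\|R_s\|_F$. Uniformly in $P$, both objectives therefore change by at most $Kw^2\theta\sum_s\|R_s\|_F^2$. The sum runs over the window and has mean $n$. By Markov's inequality, Theorem 4.2 still holds with failure probability $2\delta$ and an additional term $Kw^2\theta n/\delta$, multiplied by $\alpha$ in part (b).

In particular, Corollary 4.3 remains valid at tolerance $\mathrm e^{-\sqrt n}$ for sequences with $C_t^*\ge\varepsilon/20$, once $n$ is large. This is the setting of the lower bound in Theorem 5.3.

## 5. Lower bounds

Both lower bounds use the same construction.

### 5.1. A family of graphs

Let $n=kM+m$. Form $Y\in\mathbb R^{n\times k}$ from $k$ groups of *anchors* and from $m$ *probes*. Group $j$ consists of $M$ rows equal to $e_j$. Each probe is a row $y_x$ whose coordinates sum to one. Let $B$ be the matrix of probes, and let $H(Y)$ be the orthogonal projector onto the column span of $Y$.

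**Lemma 5.1.**

*(a) $H(Y)$ is the ideal low-pass filter of the combinatorial Laplacian of a connected weighted graph.*

*(b) The cost $C$ of that graph satisfies*
$$
\frac{\|(I-P)Y\|_F}{\sqrt{M+\|B\|_F^2}}\le C(P)\le\frac{\|(I-P)Y\|_F}{\sqrt M}.
$$
*Two such matrices satisfy $\|H(Y)-H(Y')\|_F\le\sqrt{2/M}\,\|B-B'\|_F$.*

*(c) Suppose $\|(I-P)Y\|_F^2\le\zeta^2M/3$, where $0<\zeta<1/\sqrt2$. Then the clusters can be numbered so that cluster $j$ contains a majority of group $j$ and its centroid is within $\zeta$ of $e_j$.*

*Proof.* (a) The projector $H=H(Y)$ fixes $\mathbf 1$, since the rows of $Y$ sum to one. Also $|H_{xy}|\le1/2$ for $x\ne y$, because $H-I/2$ has operator norm $1/2$. Give the edge $xy$ the weight $1+H_{xy}$. The Laplacian is $nI-\mathbf 1\mathbf 1^\top+I-H$. Its eigenvalues are $0$ and $n$ on the range of $H$, and $n+1$ on the orthogonal complement.

(b) Use the orthonormal basis $\Phi=Y(Y^\top Y)^{-1/2}$ and the bounds $MI\preceq Y^\top Y\preceq(M+\|B\|_F^2)I$. For the second claim,
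$$
\|H-H'\|_F=\sqrt2\,\|(I-H)\Phi'\|_F\le\sqrt{2/M}\,\|(I-H)(Y'-Y)\|_F .
$$

(c) At most $M/3$ anchors are farther than $\zeta$ from their centroid. So each of the $k$ disjoint balls of radius $\zeta$ around the $e_j$ contains a centroid, and therefore exactly one. The corresponding cluster holds at least $2M/3$ anchors of group $j$. ∎

### 5.2. The bias of plain reuse

**Theorem 5.2.** *Let $k\ge2$, let $p\in(0,1)$ be rational, and let $0<a<\sqrt2$. There are two graphs with $C_t^*=0$ and $\rho=\|\Delta_t\|_F>0$ such that $C_t(P_\Theta)>a\,p\rho$ with probability tending to one as $d\to\infty$ with $pd$ an integer.*

*Proof.* Choose $s$ with $1<2ps<\sqrt2/a$. Use a single probe, equal to $e_1+s(e_2-e_1)$ at time $t-1$ and to $e_1$ at time $t$. Let $Q$ and $Q'$ cluster the anchors by group, and put the probe with group 1 and group 2 respectively. Then $C_t(Q)=0$. By Lemma 5.1(b), as $M\to\infty$,
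$$
MC_t(Q')^2\to2,\qquad MC_{t-1}(Q)^2\to2s^2,\qquad MC_{t-1}(Q')^2\to2(s-1)^2 .
$$
The inequality $2ps>1$ is equivalent to $(1-p)+p(s-1)^2<ps^2$. So for large fixed $M$, the assignment $Q'$ is strictly better than $Q$ for the objective $(1-p)C_t^2+pC_{t-1}^2$. By the law of large numbers, this objective is the limit of $\|(I-P)\Theta\|_F^2$. Hence $P_\Theta\ne Q$ with probability tending to one.

Let $Y$ be the matrix at time $t$, and let $P\neq Q$. Either $\|(I-P)Y\|_F^2>2$, or Lemma 5.1(c) applies with $\zeta=\sqrt{6/M}$. In the latter case, some row $e_i$ lies in a cluster $j\ne i$. In both cases,
$$
C_t(P)\ge\frac{\sqrt2-\sqrt{6/M}}{\sqrt{M+1}} .
$$
Lemma 5.1(b) gives $ap\rho\le2psa/\sqrt M$, which is smaller for large $M$. ∎

### 5.3. The number of filterings

We allow any randomized algorithm that accesses the graphs only through filterings. It may choose its signals adaptively, query the graphs in any order, and use unlimited computation.

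**Theorem 5.3.** *Let $\sqrt{\log k/k}\le\varepsilon\le1/200$, $\kappa\in(0,1]$ and $\tau\ge1$. The following holds for infinitely many $n$. Suppose an algorithm uses filterings of tolerance $\mathrm e^{-\sqrt n}$. Suppose that on every $\kappa$-slow sequence with $\min_tC_t^*\ge\varepsilon/20$, and for each $t$, it achieves $C_t(P_t)\le(1+\varepsilon)C_t^*$ with probability at least $2/3$. Then in the worst case it performs*
$$
\Omega\big((1+\kappa\tau)\,\varepsilon^{-2}\log k\big)
$$
*filterings, where the implied constant is absolute.*

The proof hides a weak label in each probe. The use of interpolation to pass from static to dynamic hardness comes from trace estimation (Dharangutte & Musco, 2021; Woodruff et al., 2022). The Gaussian information bound is familiar from sparse recovery (Price & Woodruff, 2011).

*Proof.* Set
$$
\beta=40\varepsilon,\qquad \Lambda=\lceil36/\varepsilon^2\rceil,\qquad M=\Lambda m,\qquad T=\lceil12/\kappa\rceil,\qquad h=\frac{\log k}{8\beta^2}.
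$$
We let $m\to\infty$ with $k,\varepsilon,\kappa,\tau$ fixed. The assumptions imply $\beta\le1/5$ and $k\ge2^{16}$.

*Step 1. The sequence.* Call the times $1,1+T,1+2T,\dots$ *checkpoints*. Their number is $q=\lceil\tau/T\rceil\ge(1+\kappa\tau)/14$. Independently for each checkpoint and each probe $x$, draw a uniform label $J_x\in\{1,\dots,k\}$ and a vector $g_x\sim\mathcal N(0,I_k/k)$. Put
$$
y_x=\mathbf 1/k+\Pi(\beta e_{J_x}+g_x),\qquad \Pi=I_k-\mathbf 1\mathbf 1^\top/k .
$$
Interpolate the probes linearly between checkpoints, and keep them constant after the last one. This defines $Y_t$ and $B_t$ for all $t$.

For a labeling $\hat J$, let $\mathcal S_t(\hat J)=\sum_x\|y_x-e_{\hat J_x}\|^2$, with the probes taken at time $t$. With probability $1-o(1)$, every checkpoint satisfies
$$
\|B_t\|_F^2\le2m,\qquad \mathcal S_t(J)\le2m,\qquad \sum_x\|g_x\|_\infty\le\beta m/8. \tag{12}
$$
This follows from the law of large numbers, since the means per probe are at most $1+\beta^2$, $1+(1-\beta)^2$ and $\sqrt{2\log(2k)/k}\le2\varepsilon$ respectively. We assume (12) in Steps 2 and 3.

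*Step 2. The sequence is $\kappa$-slow.* At a checkpoint, the average over $x$ of $\max_jy_{x,j}$ is at most $1/k+\beta+\beta/4\le1/2$. By convexity, this bound and $\|B_t\|_F^2\le2m$ hold at all times. Thus every labeling satisfies
$$
\mathcal S_t(\hat J)\ge\sum_x(1-y_{x,\hat J_x})^2\ge m/4 .
$$

Given $P$, label each probe by the anchor group that has a majority of its members in the probe's cluster. Use label 1 if there is no unique such group. The resulting labeling $\hat J(P)$ depends on $P$ alone.

If $\|(I-P)Y_t\|_F^2\le3m$, then Lemma 5.1(c) applies with $\zeta=\varepsilon/2$. It gives
$$
\|(I-P)Y_t\|_F\ge\sqrt{\mathcal S_t(\hat J(P))}-\tfrac\varepsilon2\sqrt m\ge(1-\varepsilon)\sqrt{\mathcal S_t(\hat J(P))}. \tag{13}
$$
Hence $\|(I-P)Y_t\|_F\ge(1-\varepsilon)\sqrt m/2$ for every $P$. Since $\sqrt{M+2m}\le(1+\varepsilon)\sqrt M$, Lemma 5.1(b) yields
$$
C_t^*\ge\frac1{3\sqrt\Lambda}\ge\frac{\varepsilon}{20},\qquad \|\Delta_t\|_F\le\sqrt{\frac2M}\cdot\frac{2\sqrt{2m}}T=\frac4{T\sqrt\Lambda}\le\kappa C_t^* .
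$$

*Step 3. A good assignment reveals half the labels.* At a checkpoint, the true labels give $C_t^*\le\sqrt{\mathcal S_t(J)/M}$. If $C_t(P)\le(1+\varepsilon)C_t^*$, then
$$
\|(I-P)Y_t\|_F\le(1+\varepsilon)^2\sqrt{\mathcal S_t(J)}\le\sqrt{3m}.
$$
By (13), the labeling $\hat J=\hat J(P)$ satisfies
$$
\mathcal S_t(\hat J)\le(1+7\varepsilon)\mathcal S_t(J)\le\mathcal S_t(J)+14\varepsilon m .
$$
On the other hand, if more than half of its labels were wrong, then
$$
\mathcal S_t(\hat J)-\mathcal S_t(J)=2\sum_x(y_{x,J_x}-y_{x,\hat J_x})\ge\beta m-4\sum_x\|g_x\|_\infty\ge20\varepsilon m .
$$
So at least half of the labels are correct.

*Step 4. Few fixed measurements do not reveal half the labels.* Here we do not condition on (12). Fix a checkpoint and at most $h$ vectors $v_l\in\mathbb R^k$, and suppose we observe the products $B_tv_l$.

The observation of probe $x$ is determined by the projection of $\beta e_{J_x}+g_x$ onto a fixed subspace of dimension at most $h$. Its mutual information with $J_x$ is at most the average Kullback–Leibler divergence of this projection, given $J_x$, from the projection of $g_x$ alone. That average is at most
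$$
\frac{k\beta^2}2\cdot\frac hk=\frac{\log k}{16}.
$$
Let $\pi_x$ be the largest posterior probability of a value of $J_x$. Fano's inequality gives $\mathbb E\pi_x\le1/16+\log2/\log k\le1/8$.

The labels are conditionally independent given the observations, and the $\pi_x$ are independent. So for any rule that guesses all the labels, the number $X$ of correct guesses satisfies $\mathbb E2^X\le\mathbb E\prod_x(1+\pi_x)\le(9/8)^m$. Hence
$$
\Pr(X\ge m/2)\le\big(9/(8\sqrt2)\big)^m\le0.8^m . \tag{14}
$$
This remains true if the rule also sees independent information, such as the other checkpoints.

*Step 5. Adaptivity.* By scaling, we may assume that each query $u$ is a unit vector. The exact answer is $Y_tv$, where $v=(Y_t^\top Y_t)^{-1}Y_t^\top u$ has norm at most one. Let the oracle return $Y_t\tilde v$, where $\tilde v$ is the point nearest to $v$ in a fixed $(\mathrm e^{-\sqrt n}/\sqrt{2n})$-net of the unit ball of $\mathbb R^k$. Under (12), $Y_t$ has operator norm at most $\sqrt{2n}$, so the tolerance is respected. The net can be chosen with $\mathrm e^{O(\sqrt m)}$ points.

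Suppose the algorithm makes at most $qh/10$ queries, and fix its random seed. Call the list of pairs $(t_l,\tilde v_l)$ the *record* of a run. There are $\mathrm e^{O(\sqrt m)}$ possible records.

For each fixed record, simulate the algorithm by feeding it the answers $Y_{t_l}\tilde v_l$, whatever it asks. Use a fixed default output if the simulation does not end properly. Each answer involves the probes of at most two checkpoints. So at least $4q/5$ checkpoints are involved in at most $h$ answers; call these *light*. For a fixed record, (14) applies to the simulated output at each light checkpoint.

Take a union bound over records and checkpoints. With probability at least $1-\mathrm e^{O(\sqrt m)}0.8^m=1-o(1)$, no simulation recovers half the labels at any of its light checkpoints. The actual run coincides with the simulation for its own record. By Step 3, with probability $1-o(1)$ it succeeds at no more than $q/5$ checkpoints.

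This estimate is uniform in the seed. But by Step 2 and the hypothesis, the expected number of successes is at least $(2/3-o(1))q$, a contradiction. So more than $qh/10$ queries are needed. ∎

## 6. Conclusion and Future Work

Plain reuse of filtered signals has worst-case bias $\sqrt2\,p\rho$. Filtering each signal on two consecutive graphs cancels this bias. For constant failure probability and $\sqrt{\log k/k}\le\varepsilon\le1/200$, the resulting algorithm uses $\Theta((1+\kappa\tau)\varepsilon^{-2}\log k)$ filterings, which is optimal in the model of Theorem 5.3.

Several questions remain. The optimal count relies on exact minimization of $f_t$. The variant that accepts any $k$-means solver may need a factor $\varepsilon^{-1/2}$ more filterings, and we do not know whether this loss is necessary. The optimal count for $\varepsilon<\sqrt{\log k/k}$ is also open. Finally, the lower bound does not apply to algorithms that read the edges directly.
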